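\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\textsc{A Bracketing Riccati Algorithm with the Optimal Competitive Ratio for Online Linear Quadratic Control}}
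\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online control of a known linear system with arbitrarily varying quadratic costs is considered. The controller is compared with the time-varying Riccati controller that knows all costs in advance. The cost matrices have eigenvalues in $[\mu,\sigma]$, and the controller previews $k$ of them, where $k=0$ means that each is revealed in hindsight. The optimal competitive ratio is determined exactly, in the worst case over systems with settling time at most $\tau$. With $\kappa=\sigma/\mu$, it equals $(\kappa+1)^2/4\kappa$ for $k=0$, and
\[
\coth^2\Big(2\artanh\frac1{\sqrt\kappa}+(4k-2)\artanh\frac1{\tau\sqrt\kappa}\Big)
\]
for every $k\geq1$. It is attained by a linear controller that divides the state between an optimistic and a pessimistic Riccati gain. When tuned to the system, this controller also has the optimal exponential rate in $k$ on every controllable system with nondegenerate noise. The analysis rests on a sharp contraction estimate for the Riccati difference equation with varying weights.
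\end{abstract}

\section{Introduction}

Many control systems operate under objectives that change faster than the plant does. Energy prices, congestion charges and production priorities are known at best a short time ahead, while the effect of a control action persists in the state. If the whole schedule of costs were available, dynamic programming would give the optimal policy. This paper asks how much is lost because the schedule is not available, and how much of the loss each step of forecast recovers.

Our starting point is the work of Akbari, Gharesifard and Linder~\cite{AGL} on the online linear quadratic problem of~\cite{Cohen}. There the system is known, the noise is stochastic, and the cost matrices are arbitrary and revealed in hindsight. Under a boundedness assumption, a Riccati update driven by the averaged costs is shown to have $\mathcal O(\log T)$ regret against the best fixed gain. Polylogarithmic regret against fixed linear policies is also known for more general costs and disturbances~\cite{AHS,FS,Sim}; see~\cite{Xu} for a recent account. A fixed gain, however, is not optimal for time-varying costs. The optimal controller follows the Riccati difference equation, and regret against it is in general linear in $T$. The natural measure of performance is then the \emph{competitive ratio}.

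Comparisons with the true optimum have mostly been made for controllers that preview $k$ steps. For varying cost matrices, regret bounds that decay exponentially in $k$ are proved in~\cite{ZLL,CMSS}. In~\cite{Lin}, predictive control is shown to be $1+\mathcal O(\lambda^k)$ competitive for large enough $k$, where $\lambda<1$ and the constants depend on bounds on the costs and on controllability. For costs with moving minimizers, \cite{LQL,LCL} give exponentially decaying upper and lower bounds on regret, with rates governed by the square root of a condition number. Several of these results allow nonquadratic costs or adversarial disturbances, which we do not treat. Exact competitive ratios are known for the complementary problem in which the costs are known and the disturbances are adversarial~\cite{GH,SLH}. To our knowledge, neither the optimal ratio nor its optimal rate of decay in $k$ was known for unknown cost matrices.

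Our methods draw on several older lines of work. Relaxed dynamic programming~\cite{LR,GR} shows that upper and lower bounds on the value function which agree within a factor $c$ give a policy within the same factor $c$ of optimal. In static least squares, Kantorovich's inequality shows that weights which are correct within a factor $c$ lose only a factor $(c+1)^2/4c$; see~\cite{BW}. Our upper bound for $k=0$ is an instance of this inequality, and our algorithm carries it over to bounds that are refined while the system runs. The algorithm acts against a worst-case estimate of the benchmark's state, as in minimax certainty equivalence~\cite{BB}. Contraction of Riccati maps is classical~\cite{Bou}, and square roots of condition numbers are familiar from the decay of inverses of band matrices~\cite{DMS}. Our contraction estimate uses sums and differences of states and costates, in the spirit of scattering theory~\cite{LKF}. We work with the Riccati difference equation because it is monotone, which the Newton--Hewer update of~\cite{AGL} is not~\cite{AGL2}.

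{\bf Contributions.} We find the minimax competitive ratio for every preview length, every cost range and every bound on the settling time (Theorem~\ref{thm:main}). The upper bound does not depend on the dimension, and the lower bound holds for all nonlinear and randomized controllers. For each individual controllable system with nondegenerate noise, we identify the optimal exponential rate in $k$ (Theorem~\ref{thm:instance}). The upper bounds have two ingredients. One is a sharp estimate of how fast the Riccati difference equation forgets its terminal condition (Proposition~\ref{prop:contraction}). The other is an algorithm that improves the factor $c$ of relaxed dynamic programming to at most $(c+1)^2/4c$ (Lemma~\ref{lem:impulse}).

The exact formula is for costs that may contain a cross term between state and input. For the block-diagonal costs of~\cite{AGL,Cohen}, it remains an upper bound and becomes exact, uniformly in $k$, as the settling time grows (Proposition~\ref{prop:diag}). Theorem~\ref{thm:instance} applies to block-diagonal costs without change.

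{\bf Notation.} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|z\|_M^2=z^\top Mz$. The column vector formed by stacking $x$ and $u$ is $(x,u)$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semi-definite.

\section{Problem Formulation}

\subsection{Discrete-Time Linear Quadratic Control}

The state $x_t\in\real^n$ and input $u_t\in\real^m$ satisfy
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t=Gz_t+w_t,\qquad t\geq1,
\end{equation}
where $z_t=(x_t,u_t)$, $G=[A\;\;B]$ and $x_1=w_0$. The vectors $w_0,w_1,\dots$ are i.i.d.\ with mean zero and covariance $W\succeq0$. They need not be Gaussian. The total cost is
\[
J_T=\E\sum_{t=1}^T\|z_t\|_{C_t}^2,\qquad C_t=\begin{pmatrix}Q_t&S_t\\S_t^\top&R_t\end{pmatrix}\succ0 .
\]

\subsection{Riccati Equations}

For $H\succ0$, partitioned like $C_t$, put $K(H)=H_{uu}^{-1}H_{ux}$ and $\cS(H)=H_{xx}-H_{xu}K(H)$. Then $\|x\|^2_{\cS(H)}=\min_u\|(x,u)\|_H^2$, the minimizer is $u=-K(H)x$, and
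\begin{equation}\label{eq:foc}
H\,(x,-K(H)x)=(\cS(H)x,0).
\end{equation}
For $P\succeq0$ define
\[
\cH_C(P)=C+G^\top PG,\qquad \cT_C(P)=\cS(\cH_C(P)).
\]
The Riccati update $\cT_C(P)$ is a minimum of linear functions of $(C,P)$. It is therefore monotone, concave and positively homogeneous in $(C,P)$.

Let $P_{T+1,T}=0$, $P_{t,T}=\cT_{C_t}(P_{t+1,T})$ and $K_{t,T}=K(\cH_{C_t}(P_{t+1,T}))$. Completion of squares gives, for every causal controller with finite cost,
\begin{equation}\label{eq:squares}
J_T=\OPT_T+\sum_{t=1}^T\E\|u_t+K_{t,T}x_t\|^2_{R_t+B^\top P_{t+1,T}B},\qquad \OPT_T=\sum_{t=1}^T\Tr(WP_{t,T}).
\end{equation}
Thus $\OPT_T$ is the least cost of a causal controller that knows the whole cost sequence.

If $(A,B)$ is stabilizable, the algebraic Riccati equation $P_\circ=\cT_I(P_\circ)$ has a unique positive-definite solution, and the gain $K_\circ=K(\cH_I(P_\circ))$ is stabilizing~\cite{Ber}. We call $P_\circ$ and $K_\circ$ \emph{nominal}. Note that $P_\circ\succeq I$.

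\subsection{Problem Setting}

Fix $0<\mu<\sigma$ and let $\kappa=\sigma/\mu$. The costs $C_1,C_2,\dots$ form an arbitrary deterministic sequence in a compact set $\cC$ with
\begin{equation}\label{eq:C}
\{\mu I,\sigma I\}\subset\cC\subset\cC_{\rm all}=\{C:\mu I\preceq C\preceq\sigma I\}.
\end{equation}
A controller has \emph{preview} $k\geq0$ if $u_t$ is a measurable function of $x_1,\dots,x_t$, of $C_1,\dots,C_{t+k-1}$, and of an independent random seed. The information pattern of~\cite{AGL,Cohen} is $k=0$.

\begin{definition}
For $\alpha\geq1$, a controller is \emph{$\alpha$-competitive} if $J_T\leq\alpha\,\OPT_T+o(T)$, uniformly over the cost sequences in $\cC$. The infimum of such $\alpha$ over all controllers with preview $k$ is denoted by $\alpha_k$.
\end{definition}

The number $\alpha_k$ depends on the system, the noise and $\cC$.

\begin{remark}[Normalization]\label{rem:norm}
Multiplying all costs by a constant changes no ratio. When convenient we therefore take $\sigma=s$ and $\mu=1/s$, where $s=\sqrt\kappa$.

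Bounds of the form $\mu C_\circ\preceq C_t\preceq\sigma C_\circ$, with a known reference cost $C_\circ\succ0$, reduce to~\eqref{eq:C}. Indeed, completing the square in $u$ gives $\|z\|^2_{C_\circ}=\|\Theta_1x\|^2+\|\Theta_2x+\Theta_3u\|^2$ with $\Theta_1,\Theta_3$ invertible, and we take $\Theta_1x$ and $\Theta_2x+\Theta_3u$ as the new state and input. In the original variables, $P_\circ$ and $K_\circ$ then solve the Riccati equation for $C_\circ$.
\end{remark}

\subsection{Receding Horizon Methods}

A window of $j\geq0$ known costs can be continued pessimistically or optimistically. This gives
\[
P^+[C_1,\dots,C_j]=\cT_{C_1}\circ\dots\circ\cT_{C_j}(\sigma P_\circ),\qquad
P^-[C_1,\dots,C_j]=\cT_{C_1}\circ\dots\circ\cT_{C_j}(\mu P_\circ).
\]
By monotonicity and homogeneity,
\begin{equation}\label{eq:nest}
\mu P_\circ\preceq\cT_C(\mu P_\circ)\preceq\cT_C(\sigma P_\circ)\preceq\sigma P_\circ\qquad(C\in\cC).
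\end{equation}
Hence appending a cost to the window raises $P^-$ and lowers $P^+$. Also $P_{t,T}\preceq\sigma P_\circ$ for all $t\le T+1$.

Let $\kappa_j$ be the least number such that
\begin{equation}\label{eq:kappaj}
P^+[C_1,\dots,C_j]\preceq\kappa_j\,P^-[C_1,\dots,C_j]\qquad\text{for all }C_1,\dots,C_j\in\cC .
\end{equation}
Then $\kappa=\kappa_0\geq\kappa_1\geq\dots\geq1$. We also set $\kappa_{-1}=\kappa$. Relaxed dynamic programming bounds the competitive ratio of receding horizon control with terminal weight $\sigma P_\circ$ by $\kappa_k$. We first estimate $\kappa_j$, and then give an algorithm with a better guarantee.

\section{Strong Stability and Contraction of Riccati Updates}

As in the treatment of strong stability in~\cite{AGL,Cohen}, we measure the nominal closed loop in the norm of its own value function. Put
\[
M=\begin{pmatrix}I\\-K_\circ\end{pmatrix}P_\circ^{-1/2},\qquad L=P_\circ^{1/2}GM=P_\circ^{1/2}(A-BK_\circ)P_\circ^{-1/2}.
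\]
The algebraic Riccati equation says that
\begin{equation}\label{eq:iso}
M^\top M+L^\top L=I .
\end{equation}
In particular, $\|L\|^2\leq1-1/\|P_\circ\|$.

\begin{definition}
The \emph{settling time} of a stabilizable pair $(A,B)$ is $(1+\|L\|)/(1-\|L\|)$.
\end{definition}

The settling time is at most $4\|P_\circ\|$, and it is unchanged by the transformation in Remark~\ref{rem:norm}. For an upper bound $\tau>1$ on the settling time, we write
\begin{equation}\label{eq:angles}
\ell=\frac{\tau-1}{\tau+1},\qquad\theta=\artanh\frac1{\sqrt\kappa},\qquad\delta=\artanh\frac1{\tau\sqrt\kappa},\qquad\theta_j=\theta+2j\delta\quad(j\geq0),
\end{equation}
and we set $\theta_{-1}=\theta$. Thus $\|L\|\leq\ell$ and $0<\delta<\theta$. The contraction estimate needs two elementary facts.

\begin{lemma}\label{lem:hyp}
For $\phi\geq0$ let
\[
b=\tanh\phi,\quad p=\tanh(\phi+\theta-\delta),\quad\hat p=\tanh(\phi+\theta+\delta),\quad q=\tanh(\phi+2\theta).
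\]
Then $b<p<\hat p<q$ and
\begin{equation}\label{eq:hyp}
\frac{1-\ell^2}{q-b}+\frac{\ell^2}{p-b}=\frac1{\hat p-b}.
\end{equation}
Moreover, if $s^{-1}I\preceq C\preceq sI$ with $s=\sqrt\kappa$, then for all $y,z$,
\begin{equation}\label{eq:stage}
2\|z\|_C^2+2\|y\|^2_{C^{-1}}\geq q\|z+y\|^2-b\|z-y\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $r>0$ we have $1/(\tanh(\phi+r)-\tanh\phi)=\cosh^2\phi\,\coth r+\sinh\phi\cosh\phi$. Hence~\eqref{eq:hyp} is equivalent to
\[
\coth(\theta+\delta)-\coth2\theta=\ell^2\big(\coth(\theta-\delta)-\coth2\theta\big).
\]
Since $\coth r-\coth2\theta=\sinh(2\theta-r)/(\sinh r\sinh2\theta)$, this follows from
\[
\frac{\sinh(\theta-\delta)}{\sinh(\theta+\delta)}=\frac{\tanh\theta-\tanh\delta}{\tanh\theta+\tanh\delta}=\ell .
\]

For~\eqref{eq:stage}, diagonalize $C$ and put $d=(q-b)/2$ and $e=(q+b)/2$. It suffices to show that the binary form $(c-d)z^2+(c^{-1}-d)y^2-2ezy$ is nonnegative for $c\in[1/s,s]$. Its trace is positive because $d<1$. Its determinant is $1-qb-d(c+c^{-1})$. Now
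\[
\frac{q-b}{1-qb}=\tanh2\theta=\frac2{s+s^{-1}},
\]
so the determinant equals $d(s+s^{-1}-c-c^{-1})\geq0$.
\end{proof}

\begin{proposition}\label{prop:contraction}
If the settling time of $(A,B)$ is at most $\tau$, then $\kappa_j\leq\coth^2\theta_j$ for every $j\geq0$.
\end{proposition}

\begin{proof}
Take $\sigma=s$ and $\mu=1/s$. To a state $x$ and a costate $\lambda\in\real^n$ associate
\[
f=P_\circ^{1/2}x+P_\circ^{-1/2}\lambda,\qquad g=P_\circ^{1/2}x-P_\circ^{-1/2}\lambda .
\]
Let $\phi_j=(2j+1)\delta$. We show by induction that the matrices $P^\pm$ of every window of length $j$ satisfy
\begin{equation}\label{eq:ind}
2\|x\|^2_{P^-}+2\|\lambda\|^2_{(P^+)^{-1}}\geq\tanh\theta_j\,\|f\|^2-\tanh\phi_j\,\|g\|^2\qquad\text{for all }x,\lambda .
\end{equation}
For $j=0$, the left side equals $\tanh\theta\,(\|f\|^2+\|g\|^2)$, so~\eqref{eq:ind} holds.

Suppose that $P^\pm$ satisfy~\eqref{eq:ind}, let $\widehat P^\pm=\cT_C(P^\pm)$ with $C\in\cC$, and fix $x,\lambda$. Let $z=(x,u)$ be the minimizer defining $\|x\|^2_{\widehat P^-}$, and put $x'=Gz$. Let $z^\sharp$ be the corresponding minimizer for $\widehat P^+$ at the state $(\widehat P^+)^{-1}\lambda$, and put $y=Cz^\sharp$ and $\lambda'=P^+Gz^\sharp$. Then, using~\eqref{eq:foc} for the last identity,
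\[
\|x\|^2_{\widehat P^-}=\|z\|_C^2+\|x'\|^2_{P^-},\qquad
\|\lambda\|^2_{(\widehat P^+)^{-1}}=\|y\|^2_{C^{-1}}+\|\lambda'\|^2_{(P^+)^{-1}},\qquad
y+G^\top\lambda'=(\lambda,0).
\]
Let $f',g'$ be associated with $x',\lambda'$. The last identity gives $y^\top z+\lambda'^\top x'=\lambda^\top x$, that is,
\begin{equation}\label{eq:flux}
\|z+y\|^2-\|z-y\|^2+\|f'\|^2-\|g'\|^2=\|f\|^2-\|g\|^2 .
\end{equation}
It also gives $M^\top y+L^\top P_\circ^{-1/2}\lambda'=M^\top(\lambda,0)=P_\circ^{-1/2}\lambda$. By~\eqref{eq:foc} for the nominal problem, $M^\top z+L^\top P_\circ^{1/2}x'=M^\top\cH_I(P_\circ)z=P_\circ^{1/2}x$. Adding these two relations,
\begin{equation}\label{eq:f}
f=M^\top(z+y)+L^\top f' .
\end{equation}

Apply Lemma~\ref{lem:hyp} with $\phi=\phi_j$, so that $p=\tanh\theta_j$ and $\hat p=\tanh\theta_{j+1}$. Put
\[
V=(q-b)\|z+y\|^2+(p-b)\|f'\|^2 .
\]
By~\eqref{eq:stage}, the induction hypothesis and~\eqref{eq:flux},
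\begin{align}
2\|x\|^2_{\widehat P^-}+2\|\lambda\|^2_{(\widehat P^+)^{-1}}
&\geq q\|z+y\|^2-b\|z-y\|^2+p\|f'\|^2-b\|g'\|^2\nonumber\\
&=V+b\|f\|^2-b\|g\|^2 .\label{eq:V}
\end{align}
Take the inner product of~\eqref{eq:f} with $f$ and apply the Cauchy--Schwarz inequality. Then use~\eqref{eq:iso}, $\|L\|\leq\ell$, $p<q$ and~\eqref{eq:hyp}:
\[
\|f\|^4\leq\Big(\frac{\|Mf\|^2}{q-b}+\frac{\|Lf\|^2}{p-b}\Big)V
\leq\Big(\frac{1-\ell^2}{q-b}+\frac{\ell^2}{p-b}\Big)\|f\|^2V=\frac{\|f\|^2V}{\hat p-b}.
\]
Thus $V\geq(\hat p-b)\|f\|^2$, and~\eqref{eq:V} is at least $\hat p\|f\|^2-b\|g\|^2$. Since $b\leq\tanh\phi_{j+1}$, this completes the induction.

Finally, $\phi_j<\theta_j$, so the right side of~\eqref{eq:ind} is at least $\tanh\theta_j\,(\|f\|^2-\|g\|^2)=4\tanh\theta_j\,\lambda^\top x$. The choice $\lambda=\tanh\theta_j\,P^+x$ gives $\|x\|^2_{P^-}\geq\tanh^2\theta_j\,\|x\|^2_{P^+}$.
\end{proof}

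\begin{example}[Equality in Proposition~\ref{prop:contraction}]\label{ex:scalar}
For $r>1$ let
\[
\varphi_r(x,u)=\frac{(x+u)^2}{2r}+\frac{r(x-u)^2}2 .
\]
With $c_r=(r+r^{-1})/2$, a direct computation gives
\[
\min_u\big(\varphi_r(x,u)+Pu^2\big)=\frac{1+c_rP}{c_r+P}\,x^2 .
\]
For $P=1$ the minimizer is $u=\frac{r-1}{r+1}x$. Hence the system $x_{t+1}=u_t+w_t$ with reference cost $\varphi_\tau$ has $P_\circ=1$ and settling time $\tau$. The cost $\varphi_{\tau s}$ lies between $\varphi_\tau/s$ and $s\varphi_\tau$. Since $c_{\tau s}=\coth2\delta$, its Riccati update $\psi$ satisfies
\begin{equation}\label{eq:shift}
\psi(\tanh X)=\tanh(X+2\delta),\qquad\psi(\coth X)=\coth(X+2\delta)\qquad(X>0).
\end{equation}
Starting from $s=\coth\theta$ and $1/s=\tanh\theta$, after $j$ steps we obtain $P^+=\coth\theta_j$ and $P^-=\tanh\theta_j$.
\end{example}

\section{The Bracketing Riccati Algorithm}

We now describe the controller. The following conditions are in force.

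\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, and the costs belong to a set $\cC$ as in~\eqref{eq:C}. The parameters $\eta\in(0,1)$ and $\zeta\in(0,1]$ satisfy $\eta^2\kappa_{k-1}\leq1$ and $\zeta^2\kappa_k\leq1$.
\end{assumption}

At time $t$ the controller brackets the cost-to-go of the pair $(x_t,u_t)$. For $k\geq1$ it uses
\[
H_t^\pm=\cH_{C_t}\big(P^\pm[C_{t+1},\dots,C_{t+k-1}]\big),
\]
and for $k=0$ it uses $H_t^+=\sigma\cH_I(P_\circ)$ and $H_t^-=\mu\cH_I(P_\circ)$. In both cases let
\[
K_t^\pm=K(H_t^\pm),\qquad P_t^\pm=\cS(H_t^\pm)=P^\pm[C_t,\dots,C_{t+k-1}].
\]
These matrices are bounded uniformly in $t$. By~\eqref{eq:nest} and~\eqref{eq:kappaj}, they satisfy
\begin{gather}
H_t^-\preceq\cH_{C_t}(P_{t+1}^-)\preceq\cH_{C_t}(P_{t+1}^+)\preceq H_t^+,\label{eq:B1}\\
\eta^2H_t^+\preceq H_t^-,\qquad\zeta^2P_t^+\preceq P_t^- .\label{eq:B2}
\end{gather}
The first inequality in~\eqref{eq:B2} implies $\eta^2P_t^+\preceq P_t^-$. Hence the matrices
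\[
D_t=\frac{P_t^--\eta^2P_t^+}{1-\eta^2},\qquad E_t=\frac{\eta(P_t^+-P_t^-)}{1-\eta^2},\qquad N_t=\frac{P_t^+-\eta^2P_t^-}{1-\eta^2}
\]
are positive semi-definite.

\begin{algorithm}[h]
\caption{\textbf{Bracketing Riccati Update}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, $\mu$, $\sigma$, preview $k$, parameters $\eta$, $\zeta$, and $a=(1+\eta\zeta)/(\eta+\zeta)$
\STATE observe $x_1$ and $C_1,\dots,C_k$, compute $H_1^\pm$, and set $\xi_1=ax_1$
\FOR{$t=1,2,\dots$}
\STATE split the state into $x_t^+=(x_t-\eta\xi_t)/(1-\eta^2)$ and $x_t^-=x_t-x_t^+$
\STATE apply $u_t=-K_t^+x_t^+-K_t^-x_t^-$
\STATE observe $x_{t+1}$ and $C_{t+k}$, and compute $H_{t+1}^\pm$
\STATE with $\lambda_t=D_t\xi_t+E_tx_t$, solve $(C_t+G^\top D_{t+1}G)\,v_t=(\lambda_t,0)-G^\top E_{t+1}Gz_t$
\STATE set $\xi_{t+1}=Gv_t+a\,(x_{t+1}-Gz_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} applies the pessimistic gain to one part of the state and the optimistic gain to the rest. The split is determined by the internal state $\xi_t\in\real^n$, and $\xi_t/a$ can be read as a worst-case estimate of the state of the optimal controller. Each step takes $\mathcal O(k+1)$ Riccati updates and one positive-definite linear solve. For $k=0$ both gains equal $K_\circ$, so that $u_t=-K_\circ x_t$.

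\begin{remark}[Parameters of Algorithm~\ref{alg}]\label{rem:par}
The algorithm uses neither $T$ nor $W$. If the settling time is at most $\tau$, then Proposition~\ref{prop:contraction} allows the \emph{default parameters} $\eta=\tanh\theta_{k-1}$ and $\zeta=\tanh\theta_k$. For these, $a=\coth(\theta_{k-1}+\theta_k)$. Any better bound on $\kappa_{k-1}$ and $\kappa_k$ for the system at hand can be used instead.
\end{remark}

\section{Main Results}

With the notation~\eqref{eq:angles}, define
\begin{equation}\label{eq:alphastar}
\alpha_k^\star(\kappa,\tau)=\coth^2(\theta_{k-1}+\theta_k)=
\begin{cases}
(\kappa+1)^2/4\kappa,&k=0,\\[2pt]
\coth^2\big(2\theta+(4k-2)\delta\big),&k\geq1 .
\end{cases}
\end{equation}
Our main result states that this is the minimax competitive ratio.

\begin{theorem}\label{thm:main}
Let $\kappa>1$, $\tau>1$ and $k\geq0$.
\begin{enumerate}
\item[(i)] For every stabilizable system with settling time at most $\tau$, every cost sequence in $\cC_{\rm all}$ and every $T$, Algorithm~\ref{alg} with the default parameters satisfies
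\[
J_T\leq\alpha_k^\star(\kappa,\tau)\Big(\OPT_T+\kappa\sigma\|P_\circ\|\Tr(WP_\circ)\Big).
\]
\item[(ii)] Let $\cC=\cC_{\rm all}$ and $1\le\alpha<\alpha_k^\star(\kappa,\tau)$. There is a stabilizable system with $2k+1$ states, settling time at most $\tau$ and Gaussian noise, for which no controller with preview $k$ is $\alpha$-competitive.
\end{enumerate}
\end{theorem}

The second result concerns one system at a time, and any set $\cC$ as in~\eqref{eq:C}.

\begin{theorem}\label{thm:instance}
Let $(A,B)$ be controllable and $W\succ0$. There is a constant $c>0$, independent of $k$, such that for all $k\geq1$,
\[
\frac{c\,(\kappa_{k+n-1}-1)^2}{k+n}\leq\alpha_k-1\leq\frac{(\kappa_{k-1}-1)(\kappa_k-1)}{(\sqrt{\kappa_{k-1}}+\sqrt{\kappa_k})^2}.
\]
The upper bound is achieved by Algorithm~\ref{alg}. In particular,
\[
\limsup_{k\to\infty}(\alpha_k-1)^{1/k}=\limsup_{k\to\infty}(\kappa_k-1)^{2/k}.
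\]
\end{theorem}

By Example~\ref{ex:scalar} and Theorem~\ref{thm:instance}, the rate $e^{-8\delta k}$ at which $\alpha_k^\star-1$ decays is already attained by a fixed scalar system.

\begin{corollary}
\begin{enumerate}
\item[(i)] For $k\geq1$, the ratio $1+\varepsilon$ can be achieved on all systems with settling time at most $\tau$ and costs in $\cC_{\rm all}$ if and only if
\[
k\geq\frac12+\frac{\arsinh(\varepsilon^{-1/2})-2\theta}{4\delta}.
\]
For fixed $\varepsilon$ and $\kappa\to\infty$, this threshold is asymptotic to $\frac14\tau\sqrt\kappa\,\arsinh(\varepsilon^{-1/2})$.
\item[(ii)] Every controller with uniformly sublinear regret against fixed stabilizing gains is $(\kappa+1)^2/4\kappa$-competitive. It therefore attains the minimax ratio for $k=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and $\coth^2X-1=1/\sinh^2X$. For (ii), Theorem~\ref{thm:main}(i) with $k=0$ says that the fixed gain $K_\circ$ has this ratio.
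\end{proof}

Part (ii) covers the online Riccati update of~\cite{AGL} whenever its regret bound applies.

The proofs are arranged as follows. Lemma~\ref{lem:diss} gives a Lyapunov function for Algorithm~\ref{alg}. Lemma~\ref{lem:impulse} uses it to bound the cost of one disturbance, and Lemma~\ref{lem:sum} adds up the disturbances. Lemma~\ref{lem:pipe} constructs the worst-case systems. The lower bound for an individual system comes last.

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:diss}
Let Assumption~\ref{ass} hold, and put $U_t=\|x_t\|_{N_t}^2+\|\xi_t\|^2_{D_t}$. If $w_t=0$, then
\begin{gather}
C_tv_t=(\lambda_t,0)-G^\top\lambda_{t+1},\label{eq:adj}\\
\|z_t\|^2_{C_t}+\|v_t\|^2_{C_t}+U_{t+1}\leq U_t .\label{eq:diss}
\end{gather}
\end{lemma}

\begin{proof}
Since $x_{t+1}=Gz_t$ and $\xi_{t+1}=Gv_t$, equation~\eqref{eq:adj} is a rearrangement of line~6 of the algorithm.

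For a pair $X=(X^+,X^-)$ of symmetric matrices, define
\[
\Psi_X(z,v)=\frac{\|z-\eta v\|^2_{X^+}-\|v-\eta z\|^2_{X^-}}{1-\eta^2}.
\]
This expression is linear in $X$, increasing in $X^+$ and decreasing in $X^-$. If $X^+=X^-=C$, it equals $\|z\|_C^2-\|v\|_C^2$. Hence~\eqref{eq:B1} gives
\begin{equation}\label{eq:psi1}
\Psi_{H_t}(z_t,v_t)\geq\|z_t\|^2_{C_t}-\|v_t\|^2_{C_t}+\Psi_{P_{t+1}}(x_{t+1},\xi_{t+1}).
\end{equation}
Expanding the squares gives $\Psi_{P_t}(x,\xi)=\|x\|_{N_t}^2-2\xi^\top E_tx-\|\xi\|^2_{D_t}$, so that
\begin{equation}\label{eq:U}
U_t=\Psi_{P_t}(x_t,\xi_t)+2\lambda_t^\top\xi_t .
\end{equation}

Let $\nu=\eta u_t-K_t^-(\xi_t-\eta x_t)$ and $\hat v=(\xi_t,\nu)$. Lines 3 and 4 of the algorithm give
\[
u_t-\eta\nu=-K_t^+(x_t-\eta\xi_t),\qquad\nu-\eta u_t=-K_t^-(\xi_t-\eta x_t).
\]
So~\eqref{eq:foc} applies to $z_t-\eta\hat v$ with $H_t^+$, and to $\hat v-\eta z_t$ with $H_t^-$. It follows that $\Psi_{H_t}(z_t,\hat v)=\Psi_{P_t}(x_t,\xi_t)$ and
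\[
\nabla_v\Psi_{H_t}(z_t,\hat v)=-\frac2{1-\eta^2}\Big(\eta P_t^+(x_t-\eta\xi_t)+P_t^-(\xi_t-\eta x_t),\,0\Big)=-2(\lambda_t,0).
\]
By~\eqref{eq:B2}, the function $v\mapsto\Psi_{H_t}(z_t,v)$ is concave, so it lies below its tangent at $\hat v$. Together with~\eqref{eq:U}, this gives
\begin{equation}\label{eq:psi2}
\Psi_{H_t}(z_t,v_t)+2(\lambda_t,0)^\top v_t\leq U_t .
\end{equation}
By~\eqref{eq:adj}, $(\lambda_t,0)^\top v_t=\|v_t\|^2_{C_t}+\lambda_{t+1}^\top\xi_{t+1}$. Substituting this and~\eqref{eq:psi1} into~\eqref{eq:psi2}, and using~\eqref{eq:U} at time $t+1$, proves~\eqref{eq:diss}.
\end{proof}

The matrices $P_{t,T}$ increase with $T$ and are bounded by $\sigma P_\circ$. Their limits $P_{t,\infty}$ satisfy $P_{t,\infty}=\cT_{C_t}(P_{t+1,\infty})$.

\begin{lemma}\label{lem:impulse}
Let Assumption~\ref{ass} hold. Start the closed loop at time $t_0$ from $x_{t_0}=w$ and $\xi_{t_0}=aw$, with no further noise. Then
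\[
\sum_{t\geq t_0}\|z_t\|^2_{C_t}\leq a^2\,w^\top P_{t_0,\infty}w .
\]
\end{lemma}

\begin{proof}
We have $a-\eta=(1-\eta^2)/(\eta+\zeta)$ and $1-\eta a=\zeta(a-\eta)$. Thus $\Psi_{P_{t_0}}(w,aw)$ is a positive multiple of $w^\top(\zeta^2P^+_{t_0}-P^-_{t_0})w$, which is at most zero by~\eqref{eq:B2}. By~\eqref{eq:U} and~\eqref{eq:diss},
\begin{equation}\label{eq:total}
\sum_{t\geq t_0}\big(\|z_t\|^2_{C_t}+\|v_t\|^2_{C_t}\big)\leq U_{t_0}\leq2a\,\lambda_{t_0}^\top w .
\end{equation}
In particular $x_t$ is bounded. Since $\|D_t\xi_t\|^2\leq\|D_t\|U_{t_0}$, the sequence $\lambda_t$ is bounded as well.

Let $z_t^\star=(x_t^\star,u_t^\star)$ be the noise-free trajectory from $x^\star_{t_0}=w$ under the gains $K(\cH_{C_t}(P_{t+1,\infty}))$. By telescoping, its total cost is at most $w^\top P_{t_0,\infty}w$, and hence $x_t^\star\to0$. By~\eqref{eq:adj},
\[
\sum_{t\geq t_0}v_t^\top C_tz_t^\star=\sum_{t\geq t_0}\big(\lambda_t^\top x_t^\star-\lambda_{t+1}^\top x_{t+1}^\star\big)=\lambda_{t_0}^\top w .
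\]
Inserting this into~\eqref{eq:total} gives
\[
\sum_{t\geq t_0}\|z_t\|^2_{C_t}\leq\sum_{t\geq t_0}\big(2a\,v_t^\top C_tz_t^\star-\|v_t\|^2_{C_t}\big)\leq a^2\sum_{t\geq t_0}\|z_t^\star\|^2_{C_t}\le a^2\,w^\top P_{t_0,\infty}w.\qedhere
\]
\end{proof}

The only properties of $H_t^\pm\succ0$ used in these two lemmas are boundedness, \eqref{eq:B1} and~\eqref{eq:B2}. Any bounded brackets that satisfy~\eqref{eq:B1} and $H_t^+\preceq cH_t^-$ with $c>1$ therefore give $a^2=(c+1)^2/4c$, by taking $\eta=\zeta=c^{-1/2}$.

\begin{lemma}\label{lem:sum}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies $J_T\leq a^2\big(\OPT_T+\kappa\sigma\|P_\circ\|\Tr(WP_\circ)\big)$.
\end{lemma}

\begin{proof}
For a f\kern0pt ixed cost sequence, the closed loop is a linear system in $(x_t,\xi_t)$ with deterministic coefficients, driven by $(w_t,aw_t)$. So $z_t$ is a sum of the responses in Lemma~\ref{lem:impulse}, one for each $t_0\leq t$, with $w=w_{t_0-1}$. These responses have mean zero and are uncorrelated. Therefore
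\[
J_T\leq a^2\sum_{t=1}^T\Tr(WP_{t,\infty}).
\]

We compare with the finite horizon by the argument of~\cite{LR}. Let $\beta=1-1/(\kappa\|P_\circ\|)$, so that $\cT_{C_t}(0)\succeq\mu I\succeq(1-\beta)P_{t,\infty}$. For $r\in[0,1]$, concavity gives
\[
\cT_{C_t}\big((1-r)P_{t+1,\infty}\big)\succeq(1-r)P_{t,\infty}+r\,\cT_{C_t}(0)\succeq(1-\beta r)P_{t,\infty}.
\]
By backward induction, $P_{t,T}\succeq(1-\beta^{T+1-t})P_{t,\infty}$. Hence
\[
\sum_{t=1}^T\Tr\big(W(P_{t,\infty}-P_{t,T})\big)\leq\frac{\sigma\Tr(WP_\circ)}{1-\beta}=\kappa\sigma\|P_\circ\|\Tr(WP_\circ).\qedhere
\]
\end{proof}

Lemma~\ref{lem:sum} and Remark~\ref{rem:par} prove part (i). For part (ii) we draw the costs at random, independently of the noise and of the controller's seed. This is legitimate because a uniform bound $J_T\leq\alpha\,\OPT_T+o(T)$ can be averaged over cost sequences.

Consider first $k=0$. Take $n=m=1$, $A=B=0$ and $W=1$, so that $L=0$. Let $Q_t=R_t=(\sigma+\mu)/2$ and $S_t=\chi_t(\sigma-\mu)/2$, where the $\chi_t$ are independent uniform signs. Since $z_t$ is independent of $\chi_t$, every controller pays at least $(\sigma+\mu)/2$ per step on average. On the other hand, $\OPT_T=2\sigma\mu T/(\sigma+\mu)$. The quotient is $(\kappa+1)^2/4\kappa$.

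For $k\geq1$ we use a system in which each disturbance must be divided between two channels. The controller learns which channel is cheaper one step after making the division.

\begin{lemma}\label{lem:pipe}
Let $k\geq1$ and $s=\sqrt\kappa$. Let $\varphi^\circ$ and $\varphi$ be positive-definite quadratic forms on $\real^2$ with $\varphi^\circ/s\leq\varphi\leq s\varphi^\circ$. Suppose that $\min_u(\varphi^\circ(x,u)+u^2)=x^2$, with minimizer $u=\ell x$. Put $\psi(P)=\min_u(\varphi(1,u)+Pu^2)$, and let $p^\pm$ be the $(k-1)$-fold iterate of $\psi$ at $s^{\pm1}$.

Then there are stabilizable systems with $2k+1$ states, settling time $\tau$ and Gaussian noise, indexed by $\varepsilon>0$, for which
\begin{equation}\label{eq:pipe}
\liminf_{\varepsilon\to0}\alpha_k\geq\psi\Big(\frac{p^++p^-}2\Big)\Big/\psi\Big(\frac{2p^+p^-}{p^++p^-}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The state has coordinates $x^0$ and $x^{j,i}$, and the input has coordinates $u^{j,i}$, for $1\leq j\leq k$ and $i=1,2$. The dynamics are $x^{j,i}_{t+1}=u^{j,i}_t$. The noise enters only $x^0$, and the variables $x^0_t$ are i.i.d.\ standard Gaussian. Write
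\[
\bar u=(u^{1,1}+u^{1,2})/\sqrt2,\qquad\tilde u=(u^{1,1}-u^{1,2})/\sqrt2 .
\]
As allowed by Remark~\ref{rem:norm}, take the positive-definite reference cost
\[
\varphi^\circ(x^0,\bar u)+\varepsilon\tilde u^2+\sum_{j=1}^{k-1}\sum_{i=1}^2\varphi^\circ(x^{j,i},u^{j+1,i})+(x^{k,1})^2+(x^{k,2})^2 .
\]
Then $P_\circ=I$ solves the Riccati equation. The nominal controller uses $\bar u=\ell x^0$, $\tilde u=0$ and $u^{j+1,i}=\ell x^{j,i}$. Thus $\|L\|=\ell$, and the settling time is $\tau$.

With independent uniform signs $\chi_t$, let the cost at time $t$ be
\[
\varphi(x^0,\bar u)+\varepsilon\tilde u^2+\sum_{j=1}^{k-1}\sum_{i=1}^2\varphi(x^{j,i},u^{j+1,i})+s^{\chi_t}(x^{k,1})^2+s^{-\chi_t}(x^{k,2})^2 .
\]
It lies between $1/s$ and $s$ times the reference cost. The total cost splits into nonnegative groups of terms that involve disjoint variables. Group $t$ involves $x_t^0$ and the variables $u^{j,i}_{t+j-1}=x^{j,i}_{t+j}$, and it depends on the signs only through $\chi_{t+k}$. The groups with $t\le T-k$ are complete.

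Fix $u^{1,1}_t$ and $u^{1,2}_t$, and suppose $\chi_{t+k}=1$. Minimizing over the later inputs, the least possible cost of a complete group $t$ is
\begin{equation}\label{eq:group}
\varphi(x^0_t,\bar u_t)+\varepsilon\tilde u_t^2+p^+(u_t^{1,1})^2+p^-(u_t^{1,2})^2 .
\end{equation}
If $\chi_{t+k}=-1$, the roles of $p^+$ and $p^-$ are exchanged. With preview $k$, the pair $(x_t,u_t)$ is independent of $\chi_{t+k}$. Averaging over this sign replaces the last two terms of~\eqref{eq:group} by $\frac12(p^++p^-)(\bar u_t^2+\tilde u_t^2)$. The average of $J_T$ is therefore at least $(T-k)\,\psi\big(\frac12(p^++p^-)\big)$.

A controller that knows the signs can choose $\tilde u_t$ proportional to $\bar u_t$ so as to minimize the last two terms of~\eqref{eq:group}. Their sum is then $2p^+p^-\bar u_t^2/(p^++p^-)$. Choosing $\bar u_t$ as if $\varepsilon$ were zero, it pays at most $\psi\big(2p^+p^-/(p^++p^-)\big)+\mathcal O(\varepsilon)$ per group in expectation. This bounds $\OPT_T/T$ and proves~\eqref{eq:pipe}.
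\end{proof}

Apply the lemma with $\varphi^\circ=\varphi_\tau$ and $\varphi=\varphi_{\tau s}$ from Example~\ref{ex:scalar}. Then $p^+=\coth\theta_{k-1}$ and $p^-=\tanh\theta_{k-1}$. Their arithmetic mean is $\coth2\theta_{k-1}$, and their harmonic mean is $\tanh2\theta_{k-1}$. By~\eqref{eq:shift}, the right side of~\eqref{eq:pipe} equals
\[
\coth^2(2\theta_{k-1}+2\delta)=\alpha_k^\star(\kappa,\tau).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection*{Proof of Theorem~\ref{thm:instance}}

We have $a^2-1=(1-\eta^2)(1-\zeta^2)/(\eta+\zeta)^2$. The upper bound is thus Lemma~\ref{lem:sum} with $\eta=\kappa_{k-1}^{-1/2}$ and $\zeta=\kappa_k^{-1/2}$. If $\kappa_{k-1}=1$, take $\zeta=1$ and any $\eta\in(0,1)$, which gives $a=1$.

In the lower bound, $c_1,c_2,\dots$ and the constants in $\mathcal O(\cdot)$ are positive and depend only on $A,B,W,\mu,\sigma$. Let $j=k+n-1$. By compactness and $P^-\succeq\mu I$, there are a window $\Gamma_0,\dots,\Gamma_{j-1}\in\cC$ and a unit vector $x$ with
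\[
x^\top\big(P^+[\Gamma_0,\dots,\Gamma_{j-1}]-P^-[\Gamma_0,\dots,\Gamma_{j-1}]\big)x\geq\mu(\kappa_j-1).
\]
Divide time into blocks with positions $0,\dots,j$. In each block use $\Gamma_i$ at position $i<j$. At position $j$ use $\sigma I$ or $\mu I$, according to an independent fair coin.

Fix a block contained in $\{1,\dots,T\}$ and the coins of all other blocks. Let $\Pi_i^\pm$ and $F_i^\pm$ be the matrices $P_{t,T}$ and $K_{t,T}$ at position $i$, under the outcomes $\sigma I$ and $\mu I$ respectively. Put $\Delta_i=\Pi_i^+-\Pi_i^-$. We have $\mu I\preceq\Pi_i^\pm\preceq\sigma P_\circ$ and $\Delta_j\succeq(\sigma-\mu)I$.

\emph{Step 1: the value matrices differ.} For a terminal weight $Y\succ0$, let $h(Y)$ be the optimal noise-free cost from $x$ over the window, and let $e(Y)$ be the optimal terminal state. Evaluating the optimal trajectory for one terminal weight under another gives
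\begin{align*}
h(\Pi_j^+)-h(\Pi_j^-)&\geq(\sigma-\mu)\|e(\Pi_j^+)\|^2,\\
\mu(\kappa_j-1)\leq h(\sigma P_\circ)-h(\mu P_\circ)&\leq(\sigma-\mu)\|P_\circ\|\,\|e(\mu P_\circ)\|^2 .
\end{align*}
Let $Y=\Pi_j^+$ and $Y'=\mu P_\circ$, with terminal states $e$ and $e'$. Test both first-order optimality conditions against the difference of the two optimal trajectories, and subtract. The result is $(Y'e'-Ye)^\top(e'-e)\leq0$. Hence
\[
\mu\|e'\|^2\leq e'^\top(Y+Y')e\leq2\sigma\|P_\circ\|\,\|e'\|\,\|e\| .
\]
Combining these estimates gives $\|\Delta_0\|\geq c_1(\kappa_j-1)$.

\emph{Step 2: the gains differ.} Let $\epsilon=\max_{0\le i<n}\|F_i^+-F_i^-\|$, and let $Z_i^\pm$ be the matrix of the map $x\mapsto(x,-F_i^\pm x)$. For $i<n$, subtracting the two instances of~\eqref{eq:foc} gives
\[
\begin{pmatrix}\Delta_i\\0\end{pmatrix}=\cH_{\Gamma_i}(\Pi_{i+1}^+)(Z_i^+-Z_i^-)+G^\top\Delta_{i+1}(A-BF_i^-).
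\]
Multiply on the right by $\Phi_i=(A-BF_{i-1}^-)\cdots(A-BF_0^-)$, where $\Phi_0=I$. The matrices $\Phi_i$ are $\mathcal O(1)$ for $i\leq n$. With $\Omega_i=\Delta_i\Phi_i$ we obtain
\[
\Omega_i=A^\top\Omega_{i+1}+\mathcal O(\epsilon),\qquad B^\top\Omega_{i+1}=\mathcal O(\epsilon)\qquad(0\leq i<n).
\]
It follows that $B^\top(A^\top)^i\Omega_n=\mathcal O(\epsilon)$ for $0\leq i<n$. By controllability $\Omega_n=\mathcal O(\epsilon)$, and so $\Delta_0=\Omega_0=\mathcal O(\epsilon)$. By Step 1, $\epsilon\geq c_2(\kappa_j-1)$.

\emph{Step 3: the excess cost.} At a position $i<n$, the controller has seen the costs only up to position $i+k-1<j$. So $(x_t,u_t)$ is the same under both outcomes of the coin. Also $\E[x_tx_t^\top]\succeq W$. By~\eqref{eq:squares}, the contribution of this time to $J_T-\OPT_T$, averaged over the coin, is at least
\[
\frac\mu2\,\E\big(\|u_t+F_i^+x_t\|^2+\|u_t+F_i^-x_t\|^2\big)\geq\frac\mu4\lambda_{\min}(W)\|F_i^+-F_i^-\|^2 .
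\]
Summing over blocks, the average of $J_T-\OPT_T$ is at least $c_3\lfloor T/(k+n)\rfloor(\kappa_j-1)^2$. Since $\OPT_T\leq T\sigma\Tr(WP_\circ)$, the lower bound follows. The statement on rates follows by taking $k$th roots.\qed

\section{Numerical Examples}

The following table evaluates~\eqref{eq:alphastar} for $\kappa=100$ and $\tau=10$. For comparison, the last row is the guarantee that relaxed dynamic programming gives for receding horizon control, using the sharp bound of Proposition~\ref{prop:contraction}.

\begin{center}
\begin{tabular}{l|ccccccc}
preview $k$&0&1&5&10&25&50&100\\\hline
$\alpha_k^\star$&25.5&21.2&7.58&3.65&1.46&1.052&1.001\\
$\coth^2\theta_k$&100&69.7&25.6&11.8&3.46&1.56&1.062
\end{tabular}
\end{center}

Receding horizon control with terminal weight $\sigma P_\circ$ does not attain $\alpha_k^\star$ in general. To see this, fix $k\geq1$ and take $x_{t+1}=x_t+bu_t+w_t$, with $W=1$ and $C_t=\mu I$ for all $t$. As $b\to0$, we have $bP_\circ\to1$, and each of the $k-1$ Riccati updates changes the terminal weight by $\mathcal O(1)$. The receding horizon gain $K$ therefore tends to $\kappa$. Its average cost is $\mu(1+K^2)/(2bK-b^2K^2)$, whereas the optimal average cost is $\mu P_\circ$. The ratio tends to
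\[
\frac{\kappa^2+1}{2\kappa}=2\alpha_0^\star-1>\alpha_0^\star .
\]
On this system, receding horizon control does worse than the guarantee available with no preview at all.

\begin{thebibliography}{99}\small
\bibitem{AGL} M.~Akbari, B.~Gharesifard, and T.~Linder, ``An iterative Riccati algorithm for online linear quadratic control,'' arXiv:1912.09451, 2019.
\bibitem{Cohen} A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar, ``Online linear quadratic control,'' in \emph{Proc. ICML}, 2018.
\bibitem{AHS} N.~Agarwal, E.~Hazan, and K.~Singh, ``Logarithmic regret for online control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{FS} D.~J. Foster and M.~Simchowitz, ``Logarithmic regret for adversarial online control,'' in \emph{Proc. ICML}, 2020.
\bibitem{Sim} M.~Simchowitz, ``Making non-stochastic control (almost) as easy as stochastic,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Xu} Y.~Xu, ``Online control via counterfactual tracking,'' arXiv:2607.13029, 2026.
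\bibitem{ZLL} R.~Zhang, Y.~Li, and N.~Li, ``On the regret analysis of online LQR control with predictions,'' in \emph{Proc. American Control Conference}, 2021.
\bibitem{CMSS} Y.~Chen, T.~L. Molloy, T.~Summers, and I.~Shames, ``Regret analysis of online LQR control via trajectory prediction and tracking,'' in \emph{Proc. L4DC}, 2023.
\bibitem{Lin} Y.~Lin, Y.~Hu, G.~Shi, H.~Sun, G.~Qu, and A.~Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{LQL} Y.~Li, G.~Qu, and N.~Li, ``Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit,'' \emph{IEEE Trans. Automatic Control}, vol.~66, 2021.
\bibitem{LCL} Y.~Li, X.~Chen, and N.~Li, ``Online optimal control with linear dynamics and predictions: Algorithms and regret analysis,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{GH} G.~Goel and B.~Hassibi, ``Competitive control,'' \emph{IEEE Trans. Automatic Control}, vol.~68, 2023.
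\bibitem{SLH} O.~Sabag, S.~Lale, and B.~Hassibi, ``Optimal competitive-ratio control,'' arXiv preprint, 2022.
\bibitem{LR} B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Automatic Control}, vol.~51, 2006.
\bibitem{GR} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Automatic Control}, vol.~53, 2008.
\bibitem{BW} P.~Bloomfield and G.~S. Watson, ``The inefficiency of least squares,'' \emph{Biometrika}, vol.~62, 1975.
\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.
\bibitem{Bou} P.~Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control and Optimization}, vol.~31, 1993.
\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Mathematics of Computation}, vol.~43, 1984.
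\bibitem{LKF} L.~Ljung, T.~Kailath, and B.~Friedlander, ``Scattering theory and linear least squares estimation, Part I,'' \emph{Proceedings of the IEEE}, vol.~64, 1976.
\bibitem{AGL2} M.~Akbari, B.~Gharesifard, and T.~Linder, ``On the lack of monotonicity of Newton-Hewer updates for Riccati equations,'' arXiv:2010.15983, 2020.
\bibitem{Ber} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.
\end{thebibliography}

\appendix
\section{Appendix}

The costs used to prove Theorem~\ref{thm:main}(ii) contain cross terms. For slow systems these are not needed. Let $\alpha_k^{\rm diag}(\kappa,\tau)$ be the supremum of $\alpha_k$ over systems with settling time at most $\tau$, when $\cC$ consists of the matrices in $\cC_{\rm all}$ with $S=0$.

\begin{proposition}\label{prop:diag}
For every $\kappa>1$,
\[
\lim_{\tau\to\infty}\ \sup_{k\geq0}\big|\alpha_k^\star(\kappa,\tau)-\alpha_k^{\rm diag}(\kappa,\tau)\big|=0 .
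\]
In particular, for each fixed $k$, the supremum of $\alpha_k$ over all stabilizable systems is $(\kappa+1)^2/4\kappa$, even with block-diagonal costs.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main}(i) gives $1\leq\alpha_k^{\rm diag}\leq\alpha_k^\star$. For $k\geq1$, apply Lemma~\ref{lem:pipe} with
\[
\varphi^\circ(x,u)=(1-\ell)x^2+\frac\ell{1-\ell}(u-x)^2,\qquad
\varphi(x,u)=\frac{1-\ell}s\,x^2+\frac{s\ell}{1-\ell}(u-x)^2 .
\]
The minimum of $\varphi^\circ(x,u)+u^2$ is $x^2$, at $u=\ell x$, so the hypotheses hold. Take $\bar u-x^0$, $\tilde u$ and $u^{j+1,i}-x^{j,i}$ as the inputs. The reference cost and all costs in the lemma are then diagonal, and they remain so when the reference cost is rescaled to $I$.

The Riccati update for $\varphi$ is
\[
\psi_{\rm d}(P)=\frac{1-\ell}s+\frac P{1+P(1-\ell)/(s\ell)} .
\]
It is $1$-Lipschitz on $[0,\infty)$. Both $\psi_{\rm d}$ and the map $\psi$ of~\eqref{eq:shift} send $[1/s,s]$ into itself. On this interval both equal
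\[
P+\frac{2(1-P^2)}{\tau s}+\mathcal O(\tau^{-2}),
\]
with constants depending only on $\kappa$. Their $j$-fold iterates therefore differ by $\mathcal O(j/\tau^2)$, and~\eqref{eq:pipe} gives
\[
\alpha_k^{\rm diag}\geq\alpha_k^\star-\mathcal O(k/\tau^2).
\]
This proves uniform convergence for $1\leq k\leq\tau^{3/2}$. For $k>\tau^{3/2}$, formula~\eqref{eq:alphastar} shows that $\alpha_k^\star\to1$ uniformly. For $k=0$, use $\alpha_0^{\rm diag}\geq\alpha_1^{\rm diag}$ and $\alpha_1^\star\to\alpha_0^\star$. The last assertion follows because, for fixed $k$, we have $\alpha_k^\star\leq\alpha_0^\star$ and $\alpha_k^\star\to\alpha_0^\star$ as $\tau\to\infty$.
\end{proof}

\end{document}
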